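\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,pifont}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\sq}[1]{\|#1\|^2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\X}{\mathcal{X}^\star}
\newcommand{\oma}{\omega_{\mathrm{av}}}
\newcommand{\rav}{r_{\mathrm{av}}}
\newcommand{\eqdef}{\coloneqq}
\newcommand{\alg}[1]{\textsf{#1}}
\newcommand{\cmark}{\ding{51}}
\newcommand{\xmark}{\ding{55}}
\allowdisplaybreaks

\title{\bf A-EF-BV: Optimal Acceleration of Error Feedback for Compressors with Bias and Variance in Distributed Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
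\maketitle

\begin{abstract}
Compressing the messages of a distributed optimization method introduces two kinds of errors: a variance, which averages out over the workers, and a bias, which does not. The algorithm \alg{EF-BV} of \citet{con22} converges linearly for any relative bias $\eta<1$ and relative variance $\omega$, but its complexity bound is linear in the condition number $\kappa$. The known accelerated methods either require $\eta=0$ or do not distinguish bias from variance. We propose an accelerated single-loop algorithm and prove that it converges linearly under the assumptions made for \alg{EF-BV}. With $n$ independent compressors, it needs
\[
\mathcal{O}\Big(\Big(\tau+\sqrt{\kappa}+\Big(\eta+\frac{1}{\sqrt{n}}\Big)\tau\sqrt{\kappa}\Big)\log\frac{1}{\epsilon}\Big)
\quad\text{rounds, where}\quad \tau\asymp\frac{1}{1-\eta}+\frac{\omega}{(1-\eta)^2}.
\]
We also prove a matching lower bound for linear-span algorithms, for all $\eta$, $\omega$, $n\geq 4$ and $\kappa\geq 2$. Thus, a bias of order $1/\sqrt{n}$ costs only a constant factor, and a larger bias limits the useful number of workers to the order of $1/\eta^2$.
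\end{abstract}

\section{Introduction}

When many machines train a model together, sending their gradients to a server often takes longer than computing them. Lossy compression makes every communication round cheaper, but more rounds are then needed. In this paper, we determine how many, as a function of the bias and the variance of the compressors.\medskip

\noindent\textbf{Problem.}\ \ A master and $n$ workers want to solve
\begin{equation}
\operatorname*{minimize}_{x\in\mathbb{R}^d}\ f(x)+R(x),\qquad f\eqdef\frac1n\sum_{i=1}^n f_i.\label{eqpb}
\end{equation}
The assumptions are those of \citet{con22}. The function $f_i$, held by worker $i$, is convex and $L_i$-smooth with $L_i>0$. The regularizer $R$ is proper, closed and convex, and the master can evaluate its proximity operator. The solution set $\X$ is nonempty. We set $F\eqdef f+R-\min(f+R)$ and
\[
\bar L\eqdef\frac1n\sum_{i=1}^n L_i\ \leq\ \tilde L\eqdef\Big(\frac1n\sum_{i=1}^n L_i^2\Big)^{1/2}\leq\ L_{\max}\eqdef\max_i L_i,
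\]
and $L\in(0,\bar L]$ is a smoothness constant of $f$. In a \emph{round}, every worker sends one compressed vector to the master. Broadcasting is not compressed. In this introduction, $L_i=L$ for every $i$, the problem is $\mu$-strongly convex, $\kappa\eqdef L/\mu$, and the factor $\log\frac1\epsilon$ is omitted from linear rates. The compression parameters are defined in Sect.~\ref{seccomp}.\medskip

\noindent\textbf{Prior work: \alg{EF-BV} and nonaccelerated methods.}\ \
\citet{con22} introduced the class $\mathbb{C}(\eta,\omega)$ and the algorithm \alg{EF-BV}, which contains both \alg{DIANA} \citep{mis19} and \alg{EF21} \citep{ric21}. Their Theorems 1 and 2 give the complexity $\mathcal{O}(\tau+\kappa+\sqrt{\rav}\,\tau\kappa)$, where $\rav\in[\eta^2,1)$. For contractive compressors, \citet{ric24} later replaced $\tilde L$ by $\bar L$ in the analysis of \alg{EF21}, and \citet{ber26} gave tight Lyapunov analyses of error feedback. \citet{gao24} proposed \alg{EControl}, which was extended to composite problems by \citet{gao25b}. None of these methods is accelerated.\medskip

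\noindent\textbf{Prior work: acceleration with unbiased compressors.}\ \
\alg{ADIANA} is due to \citet{li20}. For independent unbiased compressors, \citet{he23a} sharpened its complexity to $\mathcal{O}(\omega+(1+\omega/\sqrt n)\sqrt\kappa)$ and proved a matching lower bound for linear-span algorithms. This settles the case $\eta=0$. A biased compressor can be made unbiased \citep{hor21}, but this requires access to a second compressor, which is itself unbiased.\medskip

\noindent\textbf{Prior work: acceleration with contractive compressors.}\ \
For compressors in $\mathbb{B}(\alpha)$, \alg{ECLK} \citep{qia21} is accelerated, but it sends uncompressed gradients from time to time. \alg{NEOLITHIC} \citep{hua22,he23b} performs many rounds per gradient step. For $R=0$, it attains the lower bound $\Omega(\sqrt\kappa/\alpha)$ of \citet{he23b} up to logarithmic factors; this lower bound does not require the compressors to be independent. \alg{ADEF} \citep{gao25a} is a single-loop method for general convex problems with $R=0$. With exact gradients its complexity is proportional to $\alpha^{-2}\epsilon^{-1/2}$, and its authors ask whether the dependence on $\alpha$ can be improved. More recently, \citet{con26} still describe the potential for acceleration with biased compressors as unclear.\medskip

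\noindent\textbf{Motivation and challenge.}\ \
To our knowledge, as soon as $\eta>0$, the best accelerated guarantee for $\mathbb{C}(\eta,\omega)$ is obtained by scaling the compressors into $\mathbb{B}(1/\tau)$. This gives $\tau\sqrt\kappa$ up to logarithms, however small $\eta$ and however large $n$ may be. So, we ask:

{\itshape Is there an algorithm for the whole class $\mathbb{C}(\eta,\omega)$ with the following properties?
\begin{enumerate}
\item[a.] It is accelerated under the assumptions made for \alg{EF-BV}.
\item[b.] It benefits from a large $n$, even if the compressors are biased.
\item[c.] Its joint dependence on $\eta$, $\omega$, $n$ and $\kappa$ is optimal.
\end{enumerate}}

\begin{table}[t]
\caption{Factor of $\log\frac1\epsilon$ in the known bounds on the number of rounds, up to constants, for independent compressors in $\mathbb{C}(\eta,\omega)$. The last two columns indicate whether the analysis covers biased compressors and the Kurdyka--{\L}ojasiewicz (K{\L}) condition.}\label{tab1}
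\centering\smallskip
\begin{tabular}{lccc}
\toprule
&complexity&$\eta>0$&K{\L}\\
\midrule
\alg{EF-BV} \citep{con22}&$\tau+\kappa+\sqrt{\rav}\,\tau\kappa$&\cmark&\cmark\\
\alg{ADIANA} \citep{he23a}&$\omega+(1+\omega/\sqrt n)\sqrt\kappa$&\xmark&\xmark\\
\alg{NEOLITHIC} \citep{he23b}&$\tau\sqrt\kappa$, up to logarithms&\cmark&\xmark\\
\alg{A-EF-BV} (Theorem~\ref{theo1})&$\tau+\sqrt\kappa+(\eta+1/\sqrt n)\tau\sqrt\kappa$&\cmark&\cmark\\
\midrule
lower bound (Theorem~\ref{theo2})&$\tau+\sqrt\kappa+(\eta+1/\sqrt n)\tau\sqrt\kappa$&&\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Contributions.}\ \ The answer is yes; see Tab.~\ref{tab1}.
\begin{enumerate}
\item We propose \alg{A-EF-BV} (Accelerated \alg{EF-BV}). It has a single loop, supports a regularizer, and sends two compressed vectors per worker and iteration.
\item We prove its accelerated linear convergence under the K{\L} condition (Theorem~\ref{theo1}). Up to an absolute constant, the complexity is never worse than the bound for \alg{EF-BV}. With independent compressors, it improves on $\tau\sqrt\kappa$ by a factor of order $\min(1/\eta,\sqrt n,\tau,\sqrt\kappa)$.
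\item We prove that this complexity is optimal among linear-span algorithms (Theorem~\ref{theo2}). The new part of the lower bound is the term $\eta\tau\sqrt\kappa$, which persists with arbitrarily many independent compressors.
\item Without the K{\L} condition, we prove a rate $\mathcal{O}(1/t^2)$ (Theorem~\ref{theo3}). For contractive compressors, the complexity scales like $1/\alpha$, instead of $1/\alpha^2$ for \alg{ADEF}.
\end{enumerate}

\section{Compressors and their properties}\label{seccomp}

\subsection{Bias and variance}

The definitions in this section follow \citet{con22}. Let $\eta\in[0,1)$ and $\omega\geq0$. A random operator $\C:\mathbb{R}^d\to\mathbb{R}^d$ is in $\mathbb{C}(\eta,\omega)$ if, for every $x$,
\[
\|\E\,\C(x)-x\|\leq\eta\|x\|\qquad\text{and}\qquad\E\sq{\C(x)-\E\,\C(x)}\leq\omega\sq{x}.
\]
It is in $\mathbb{B}(\alpha)$, for $\alpha\in(0,1]$, if $\E\sq{\C(x)-x}\leq(1-\alpha)\sq{x}$ for every $x$.

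In round $t\geq1$, worker $i$ uses a compressor $\C_i^t\in\mathbb{C}(\eta,\omega)$, whose law may depend on $i$ and $t$. Different rounds are independent. Within a round, the compressors may be dependent, and $\oma\in[0,\omega]$ is a constant such that, for all $v_1,\ldots,v_n$,
\begin{equation}
\E\Big\|\frac1n\sum_{i=1}^n\big(\C_i^t(v_i)-\E\,\C_i^t(v_i)\big)\Big\|^2\leq\frac{\oma}{n}\sum_{i=1}^n\sq{v_i}.\label{eqav}
\end{equation}
The value $\oma=\omega$ is always valid, and $\oma=\omega/n$ is valid for independent compressors.

\subsection{Scaling compressors}

For $\lambda\in(0,1]$, the triangle inequality and the bias-variance decomposition give $\E\sq{\lambda\C_i^t(x)-x}\leq\big((1-\lambda+\lambda\eta)^2+\lambda^2\omega\big)\sq{x}$. We define
\[
r\eqdef\min_{\lambda\in(0,1]}(1-\lambda+\lambda\eta)^2+\lambda^2\omega,\qquad\tau\eqdef\frac{1}{1-r},
\]
and $\rav$ like $r$, with $\oma$ in place of $\omega$. The minimum defining $r$ is attained at $\lambda^\star=\min\big(\frac{1-\eta}{(1-\eta)^2+\omega},1\big)$. We call a pair $(\lambda,\alpha)\in(0,1]^2$ \emph{admissible} if every $\lambda\C_i^t$ is in $\mathbb{B}(\alpha)$ and $\eta^2+\alpha\omega\leq1$.

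\begin{proposition}\label{prop1}
The pair $(\lambda^\star,1/\tau)$ is admissible, and
\begin{equation}
1+\frac{\omega}{(1-\eta)^2}\leq\tau\leq\max\Big(\frac{1}{1-\eta},\,1+\frac{\omega}{(1-\eta)^2}\Big).\label{eqtau}
\end{equation}
\end{proposition}
\begin{proof}
The minimum over all real $\lambda$ is $\frac{\omega}{(1-\eta)^2+\omega}$. This gives the first inequality, with equality if $\omega\geq\eta(1-\eta)$. Otherwise, $\lambda^\star=1$ and $1-r=1-\eta^2-\omega\geq1-\eta$. This proves \eqref{eqtau}, and then $\eta^2+\omega/\tau\leq\eta^2+(1-\eta)^2\leq1$.
\end{proof}

\subsection{Average error of several compressors}

To handle unequal smoothness constants, we weight the input of worker $i$ by $1/L_i$; a related weighting is used by \citet{ric24}. Let
\[
\Lambda\eqdef\min\big(\oma L_{\max},\ \omega\bar L,\ 2\sqrt{\omega\oma}\,\tilde L\big).
\]

\begin{proposition}\label{prop2}
Let $v_1,\ldots,v_n\in\mathbb{R}^d$, $c\eqdef\frac1n\sum_i\big(v_i-\C_i^t(v_i)\big)$ and $V\eqdef\frac1n\sum_i\sq{v_i}/L_i$. Then $\sq{\E c}\leq\eta^2\bar LV$ and $\E\sq{c-\E c}\leq\Lambda V$.
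\end{proposition}
\begin{proof}
By Cauchy--Schwarz, $\|\E c\|\leq\frac\eta n\sum_i\|v_i\|\leq\eta(\bar LV)^{1/2}$. For the variance, we may assume $\oma>0$. Let $M\geq0$. We split the sum according to whether $L_i\leq M$ or not, and write $V=V_1+V_2$ accordingly. Since $\C_i^t(0)=0$, \eqref{eqav} applies to the first part. By Minkowski's inequality,
\[
\big(\E\sq{c-\E c}\big)^{1/2}\leq\sqrt{\oma MV_1}+\frac{\sqrt\omega}{n}\sum_{L_i>M}\|v_i\|\leq\sqrt{\oma MV_1}+\Big(\frac{\omega V_2}{n}\sum_{L_i>M}L_i\Big)^{1/2}.
\]
Hence, $\E\sq{c-\E c}\leq\big(\oma M+\frac\omega n\sum_{L_i>M}L_i\big)V$. We take $M=L_{\max}$, $M=0$, or $M=\tilde L\sqrt{\omega/\oma}$, using $\frac1n\sum_{L_i>M}L_i\leq\tilde L^2/M$ in the last case.
\end{proof}

\section{Proposed algorithm \alg{A-EF-BV}}

Given an admissible pair $(\lambda,\alpha)$, we set
\begin{equation}
p\eqdef\frac{\alpha}{12},\qquad\LL\eqdef7L+\frac{59\,\eta^2\bar L}{p^2}+\frac{162\,\Lambda}{p}.\label{eqLL}
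\end{equation}
The method is shown as Algorithm~\ref{alg1}. Its remaining parameters, $\theta_t>0$ and $q\in[0,1)$, are specified in the theorems. They determine
\[
\gamma_t\eqdef\frac{1}{\LL\theta_t},\qquad\beta_t\eqdef(1-q)\frac{\gamma_t}{\gamma_{t+1}}.
\]

\begin{algorithm}[t]
\caption{\alg{A-EF-BV}}\label{alg1}
\begin{algorithmic}
\STATE \textbf{Input:} $x^0\in\operatorname{dom}R$, $h_1^0,\ldots,h_n^0\in\mathbb{R}^d$, $h^0=\frac1n\sum_ih_i^0$
\STATE $w^0=z^0=s^0\eqdef x^0$,\quad $e_1^0=\cdots=e_n^0\eqdef0$
\FOR{$t=0,1,\ldots$}
\STATE broadcast $w^t$ and $y^t\eqdef3\theta_tz^t+(p-2\theta_t)w^t+(1-p-\theta_t)x^t$
\FOR{$i=1,\ldots,n$ in parallel}
\STATE $v_i^t\eqdef\nabla f_i(y^t)-h_i^t+e_i^t$,\quad $u_i^t\eqdef\nabla f_i(w^t)-h_i^t+e_i^t$
\STATE send $d_i^t\eqdef\C_i^{2t+1}(v_i^t)$ and $\tilde d_i^t\eqdef\C_i^{2t+2}(u_i^t)$
\STATE $h_i^{t+1}\eqdef h_i^t+\lambda\tilde d_i^t$
\STATE $e_i^{t+1}\eqdef\beta_t\big((1-p)e_i^t+p(v_i^t-d_i^t)\big)$
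\ENDFOR
\STATE at master:
\STATE $g^t\eqdef h^t+\frac1n\sum_id_i^t$,\quad $h^{t+1}\eqdef h^t+\frac\lambda n\sum_i\tilde d_i^t$
\STATE $\hat z^t\eqdef\mathrm{prox}_{\gamma_tR}\big((1-p)z^t+ps^t-\gamma_tg^t\big)$
\STATE $x^{t+1}\eqdef y^t+3\theta_t(\hat z^t-z^t)$
\STATE $z^{t+1}\eqdef(1-q)\hat z^t+qw^t$
\STATE $s^{t+1}\eqdef(1-q)\big((1-p)s^t+pz^t\big)+qw^t$
\STATE flip an independent coin: $w^{t+1}\eqdef x^t$ with probability $p$, and $w^{t+1}\eqdef w^t$ otherwise
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Relation to \alg{EF-BV}, \alg{ADIANA} and \alg{EControl}}

The control variates $h_i^t$ and the scaling by $\lambda$ come from \alg{DIANA} and \alg{EF-BV}. The three-point combination $y^t$ and the random reference point $w^t$ come from \alg{Katyusha} \citep{all17} and its loopless version \citep{kov20}. Sending a second message, computed at $w^t$, is the idea of \alg{ADIANA}. Feeding back only a fraction of order $\alpha$ of the accumulated error is the idea of \alg{EControl}.

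\subsection{Role of the variable $s^t$}\label{secs}

The master keeps an additional vector $s^t$, which is mixed with $z^t$ at rate $p$. This coupling has the form of elastic averaging \citep{zha15}. What is new is its use to absorb the bias, by making the mixing rate equal to the feedback rate. In the spirit of the virtual iterates of \citet{sti18}, define
\[
e^t\eqdef\frac1n\sum_{i=1}^ne_i^t,\qquad c^t\eqdef\frac1n\sum_{i=1}^n(v_i^t-d_i^t),\qquad\tilde s^t\eqdef s^t-\frac{\gamma_t}{p}e^t.
\]
We have $g^t=\nabla f(y^t)+e^t-c^t$ and $\gamma_{t+1}e^{t+1}=(1-q)\gamma_t\big((1-p)e^t+pc^t\big)$. Substituting these in the updates gives
\begin{align}
\hat z^t&=\mathrm{prox}_{\gamma_tR}\big((1-p)z^t+p\tilde s^t-\gamma_t\nabla f(y^t)+\gamma_tc^t\big),\label{eqz}\\
\tilde s^{t+1}&=(1-q)\hat s^t+qw^t,\quad\text{where}\quad\hat s^t\eqdef(1-p)\tilde s^t+pz^t-\gamma_tc^t.\label{eqs}
\end{align}
The memory $e^t$ has disappeared, and the current error $c^t$ enters the two lines with opposite signs. So, in the analysis, its mean is multiplied by $z^t-\tilde s^t$, which is damped at rate $p$. Without $s^t$ and error feedback, it would be multiplied by $z^t-x^\star$, which decays only as fast as the algorithm converges.

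\section{Linear convergence results}

Like \citet{con22}, we say that $f+R$ satisfies the K{\L} condition with constant $\mu>0$ if
\[
\sq{\nabla f(x)+u}\geq2\mu F(x)\quad\text{for every $x\in\mathbb{R}^d$ and $u\in\partial R(x)$.}
\]
This follows from $\mu$-strong convexity, and for $R=0$ it is the Polyak--{\L}ojasiewicz condition. For a proper closed convex function, it implies quadratic growth \citep[Theorem 5, with $\varphi(s)=\sqrt{2s/\mu}$]{bol17}:
\begin{equation}
F(x)\geq\frac\mu2\operatorname{dist}(x,\X)^2\quad\text{for every }x\in\mathbb{R}^d.\label{eqqg}
\end{equation}
For every $t\geq0$ and $x^\star\in\X$, we define
\begin{gather*}
H^t\eqdef\frac1n\sum_{i=1}^n\frac{\sq{u_i^t}+\sq{e_i^t}}{L_i},\qquad P^t\eqdef F(x^t)+F(w^t)+\frac{H^t}{36},\\
Q^t(x^\star)\eqdef\sq{z^t-x^\star}+\sq{\tilde s^t-x^\star}.
\end{gather*}
In particular, $H^0=\frac1n\sum_i\sq{\nabla f_i(x^0)-h_i^0}/L_i$. Our main result is:

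\begin{theorem}\label{theo1}
Let $f+R$ satisfy the K{\L} condition with constant $\mu>0$. Run \alg{A-EF-BV} with an admissible pair $(\lambda,\alpha)$ and
\[
\theta_t=q=\theta\eqdef\min\Big(\frac p4,\sqrt{\frac{\mu}{7\LL}}\Big).
\]
Define the Lyapunov function $\Psi^t\eqdef P^t+\frac{3\LL\theta^2}{2(1-\theta)}\min_{x^\star\in\X}Q^t(x^\star)$. Then, for every $t\geq0$,
\[
\E F(x^t)\leq\E\Psi^t\leq(1-\theta)^t\Psi^0\leq(1-\theta)^t\Big(3F(x^0)+\frac{H^0}{36}\Big).
\]
In particular, with $(\lambda,\alpha)=(\lambda^\star,1/\tau)$, we have $\E\Psi^t\leq\epsilon\Psi^0$ after $\mathcal{O}(K\log\frac1\epsilon)$ rounds, where
\begin{equation}
K\eqdef\tau+\sqrt{\frac L\mu}+\eta\tau\sqrt{\frac{\bar L}{\mu}}+\sqrt{\frac{\tau\Lambda}{\mu}}.\label{eqK}
\end{equation}
\end{theorem}

\begin{remark}[initialization and parameters]
One can take $h_i^0=0$, so that the workers never send an uncompressed vector. The parameters depend on $\mu$, which is not the case in \alg{EF-BV}. The numerical constants have not been optimized.
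\end{remark}

\begin{remark}[assumptions]
Neither restarts nor uniqueness of the solution are needed; see \citet{auj24} for results of this kind without compression. Convexity of the $f_i$ is part of the problem statement of \citet{con22}, although their proofs do not rely on it. Our proof does, and we make no claim about nonconvex problems.
\end{remark}

\subsection{Comparison with \alg{EF-BV}}

With the recommended parameters, Theorems 1 and 2 of \citet{con22} give the complexity $\mathcal{O}(K_0\log\frac1\epsilon)$, where
\[
K_0\eqdef\tau+\frac L\mu+\sqrt{\rav}\,\tau\frac{\tilde L}{\mu}.
\]
We have $\rav\geq\eta^2$ and $\rav\geq\frac{\oma}{1+\oma}$. Since $\tau\geq1+\omega$, it follows that $\omega\oma\leq\tau^2\rav$, so that $\Lambda\leq2\sqrt{\rav}\,\tau\tilde L$. Therefore,
\[
K^2\leq4\Big(\tau^2+\frac L\mu+\eta^2\tau^2\frac{\bar L}{\mu}+\frac{\tau\Lambda}{\mu}\Big)\leq12\,\tau K_0.
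\]
So, for all values of the parameters, $K$ is at most of the order of the geometric mean of $K_0$ and its first term $\tau$.

\subsection{Implications for contractive compressors}\label{seccontr}

A compressor in $\mathbb{B}(\alpha)$ is in $\mathbb{C}(\sqrt{1-\alpha},1-\alpha)$, and the pair $(1,\alpha)$ is then admissible. Since $\Lambda\leq(1-\alpha)\bar L$, Theorem~\ref{theo1} gives the complexity
\[
\mathcal{O}\bigg(\bigg(\frac1\alpha+\sqrt{\frac L\mu}+\frac{\sqrt{1-\alpha}}{\alpha}\sqrt{\frac{\bar L}{\mu}}\bigg)\log\frac1\epsilon\bigg).
\]
This attains the lower bound of \citet{he23b}, without the inner loop and the additional logarithmic factors of \alg{NEOLITHIC}, and with a regularizer.

\subsection{Implications for independent compressors}

Let $\oma=\omega/n$, $L_i=L$ for every $i$, and $\kappa\eqdef L/\mu$. Since $\omega\leq\tau$,
\begin{equation}
K\leq K^\star\eqdef\tau+\sqrt\kappa+\Big(\eta+\frac{1}{\sqrt n}\Big)\tau\sqrt\kappa.\label{eqKs}
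\end{equation}
For $\eta=0$, this is the complexity of \alg{ADIANA}. We see that the same complexity holds for every $\eta\leq\min(1/2,1/\sqrt n)$, and under the K{\L} condition. For instance, let $\eta=1/\sqrt n$, $\omega=\sqrt n$ and $\kappa\geq n\geq4$. Then $K^\star\asymp\sqrt\kappa$, as without compression, whereas $\tau\sqrt\kappa\asymp\sqrt{n\kappa}$ and $K_0\asymp n^{1/4}\kappa$.

\section{A matching lower bound}

Let $R=0$. We use a linear-span model, as is customary for such bounds \citep{nes04,arj15,he23a}. For a subspace $S$, let $V_i(S)$ be the smallest subspace that contains $S$ and is mapped into itself by $\nabla f_i$. A \emph{linear-span algorithm} starts with $S^0\eqdef\{0\}$. In round $t\geq1$, every worker $i$ chooses a vector $v\in V_i(S^{t-1})$ and sends $\C_i^t(v)$. The subspace $S^t$ is spanned by $S^{t-1}$ and these $n$ messages. The output after $T$ rounds is a point of $S^T$.

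All choices may be random and may depend on the past and on the problem. Local computations are unlimited, and every worker sees all past messages.

\begin{theorem}\label{theo2}
Let $\eta\in[0,1)$, $\omega\geq0$, $n\geq4$, $L\geq2\mu>0$ and $T\geq1$. There exist a dimension $d$, quadratic functions $f_1,\ldots,f_n$ that are $L$-smooth and $\mu$-strongly convex, and mutually independent compressors $\C_i^t\in\mathbb{C}(\eta,\omega)$, such that the output $\hat x$ of every linear-span algorithm after $T$ rounds satisfies
\[
\E F(\hat x)\geq\frac\mu4\sq{x^\star}\exp\Big(-\frac{1700\,T}{K^\star}\Big),
\]
where $x^\star$ is the minimizer of $f$ and $K^\star$ is defined in \eqref{eqKs}. Moreover, $F(0)\leq L$, $\|\nabla f_i(0)\|\leq L$ for every $i$, and $\|x^\star\|$ is bounded from below by a positive constant independent of $T$.
\end{theorem}

With $x^0=0$ and $h_i^0=0$, \alg{A-EF-BV} is a linear-span algorithm, and $\Psi^0\leq4L$ on problems normalized as in Theorem~\ref{theo2}. Hence, on these problems, \textbf{the optimal worst-case number of rounds of linear-span algorithms is $\Theta(K^\star\log\frac1\epsilon)$} as $\epsilon\to0$, with absolute constants. In particular, increasing $n$ beyond $1/\eta^2$ gains at most a constant factor.

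\begin{remark}[scope]
Theorem~\ref{theo2} concerns the worst case over $\mathbb{C}(\eta,\omega)$. The dimension grows with $T$, and the compressors, which are fixed in advance, depend on $i$ and $t$, as is allowed in \citet{con22}. The theorem does not exclude better rates for a particular compressor, or for methods outside the linear-span model.
\end{remark}

\section{Sublinear convergence in the general convex case}

We now drop the K{\L} condition and keep the other assumptions on \eqref{eqpb}.

\begin{theorem}\label{theo3}
Run \alg{A-EF-BV} with an admissible pair $(\lambda,\alpha)$, $q=0$ and $\theta_t=\frac{2}{t+t_0+1}$, where $t_0\eqdef8/p$. Then, for every $t\geq0$ and $x^\star\in\X$,
\[
\E F(x^t)\leq\frac{t_0^2\big(2F(x^0)+H^0/36\big)+12\LL\sq{x^0-x^\star}}{(t+t_0)^2}.
\]
\end{theorem}

Suppose that the compressors are in $\mathbb{B}(\alpha)$, $R=0$ and $h_i^0=\nabla f_i(x^0)$, as in \alg{ADEF}. Then $H^0=0$, $F(x^0)\leq\frac L2\sq{x^0-x^\star}$ and $\LL=\mathcal{O}(\bar L/\alpha^2)$. So, $\mathcal{O}\big(\alpha^{-1}\sqrt{\bar L/\epsilon}\,\|x^0-x^\star\|\big)$ rounds suffice to reach $\E F(x^t)\leq\epsilon$. For convex $f_i$ and exact gradients, a single-loop method therefore achieves the dependence $1/\alpha$, which is that of the lower bound of \citet{he23b}. Unlike \citet{gao25a}, we do not treat stochastic gradients.

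\appendix
\part*{Appendix}

\section{Analysis of one iteration}

Theorems \ref{theo1} and \ref{theo3} follow from the next inequality. We write $\E_t$ for the expectation conditionally on the variables at the start of iteration $t$, and $\hat Q^t(x^\star)\eqdef\sq{\hat z^t-x^\star}+\sq{\hat s^t-x^\star}$.

\begin{proposition}\label{prop3}
Suppose that $(\lambda,\alpha)$ is admissible, $0<\theta_t\leq\frac p4$ and $1-\frac p4\leq\beta_t\leq1$ for all $t$. Then, for every $t\geq0$ and $x^\star\in\X$, which may depend on the variables at the start of iteration $t$,
\begin{equation}
\E_t\Big[P^{t+1}+\tfrac32\LL\theta_t^2\,\hat Q^t(x^\star)\Big]\leq(1-\theta_t)P^t-\theta_tF(w^t)+\tfrac32\LL\theta_t^2\,Q^t(x^\star).\label{eqone}
\end{equation}
\end{proposition}

\begin{proof}
We omit the index $t$ and the argument $x^\star$, write $+$ for the index $t+1$, and $\E$ for $\E_t$. Note that $p\leq\frac1{12}$. Let $\ell(a)\eqdef f(y)+\langle\nabla f(y),a-y\rangle$, $D\eqdef f-\ell\geq0$, and
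\[
V\eqdef\frac1n\sum_{i=1}^n\frac{\sq{v_i}}{L_i},\qquad\bar z\eqdef(1-p)z+p\tilde s,\qquad\bar s\eqdef(1-p)\tilde s+pz.
\]
By \eqref{eqz} and \eqref{eqs}, there is $G\in\nabla f(y)+\partial R(\hat z)$ such that
\begin{equation}
\hat z=\bar z+\gamma(c-G),\qquad\hat s=\bar s-\gamma c.\label{eqG}
\end{equation}

\noindent\emph{Function values.} The point $x^+=3\theta\hat z+(p-2\theta)w+(1-p-\theta)x$ is a convex combination. In particular, $x^t$ and $w^t$ remain in $\operatorname{dom}R$. By smoothness, $f(x^+)\leq\ell(x^+)+\frac92L\theta^2\sq{\hat z-z}$. Since $G$ is a subgradient of $\ell+R$ at $\hat z$ and $\ell\leq f$, we have $(\ell+R)(\hat z)\leq(f+R)(x^\star)+\langle G,\hat z-x^\star\rangle$. So, by convexity of $\ell+R$,
\begin{align*}
F(x^+)&\leq3\theta\langle G,\hat z-x^\star\rangle+(p-2\theta)\big(F(w)-D(w)\big)\\
&\quad+(1-p-\theta)\big(F(x)-D(x)\big)+\tfrac92L\theta^2\sq{\hat z-z}.
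\end{align*}
Both $p-2\theta$ and $1-p-\theta$ are at least $\frac p2$, and $\E F(w^+)=(1-p)F(w)+pF(x)$. Hence,
\begin{align}
\E\big[F(x^+)+F(w^+)\big]&\leq(1-\theta)F(x)+(1-2\theta)F(w)-\tfrac p2\big(D(w)+D(x)\big)\notag\\
&\quad+3\theta\,\E\langle G,\hat z-x^\star\rangle+\tfrac92L\theta^2\,\E\sq{\hat z-z}.\label{eqA}
\end{align}

\noindent\emph{Distances.} From \eqref{eqG} and the definitions of $\bar z$ and $\bar s$,
\begin{align*}
\sq{\hat z-x^\star}&=\sq{\bar z-x^\star}-\sq{\hat z-\bar z}+2\gamma\langle c-G,\hat z-x^\star\rangle,\\
\sq{\hat s-x^\star}&=\sq{\bar s-x^\star}-2\gamma\langle c,\bar s-x^\star\rangle+\gamma^2\sq{c},\\
\sq{\bar z-x^\star}+\sq{\bar s-x^\star}&=Q-2p(1-p)\sq{z-\tilde s}.
\end{align*}
Since $\hat z-\bar s=(\hat z-\bar z)+(1-2p)(z-\tilde s)$, we obtain
\begin{align*}
\hat Q&=Q-2\gamma\langle G,\hat z-x^\star\rangle-2p(1-p)\sq{z-\tilde s}-\sq{\hat z-\bar z}\\
&\quad+2\gamma\langle c,\hat z-\bar z\rangle+2\gamma(1-2p)\langle c,z-\tilde s\rangle+\gamma^2\sq{c}.
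\end{align*}
The vector $z-\tilde s$ is fixed under the conditioning. Young's inequality gives
\[
2\gamma\langle c,\hat z-\bar z\rangle\leq\tfrac12\sq{\hat z-\bar z}+2\gamma^2\sq{c},\qquad2\gamma\langle\E c,z-\tilde s\rangle\leq p\sq{z-\tilde s}+\tfrac{\gamma^2}{p}\sq{\E c}.
\]
Using $\E\sq{c}=\sq{\E c}+\E\sq{c-\E c}$ and Proposition~\ref{prop2}, we get
\[
\E\hat Q\leq Q-2\gamma\,\E\langle G,\hat z-x^\star\rangle-\E\Big[\tfrac12\sq{\hat z-\bar z}+p\sq{z-\tilde s}\Big]+\gamma^2\Big(\frac{1+p}{p}\eta^2\bar L+3\Lambda\Big)V.
\]
We have $\hat z-z=(\hat z-\bar z)-p(z-\tilde s)$. So, by Cauchy--Schwarz, the quantity in square brackets is at least $\frac{1}{2+p}\sq{\hat z-z}\geq\frac37\sq{\hat z-z}$. We multiply by $\frac{3\theta}{2\gamma}=\frac32\LL\theta^2$. By \eqref{eqLL}, $\LL\geq7L$ and
\[
\frac{3\theta\gamma}{2}\Big(\frac{1+p}{p}\eta^2\bar L+3\Lambda\Big)=\frac{p}{36\LL}\Big(\frac{54(1+p)\eta^2\bar L}{p^2}+\frac{162\Lambda}{p}\Big)\leq\frac{p}{36}.
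\]
Therefore,
\begin{equation}
\tfrac32\LL\theta^2\,\E\hat Q\leq\tfrac32\LL\theta^2Q-3\theta\,\E\langle G,\hat z-x^\star\rangle-\tfrac92L\theta^2\,\E\sq{\hat z-z}+\tfrac{p}{36}V.\label{eqB}
\end{equation}

\noindent\emph{Control variates and error memories.} Fix $i$. The mean of $v_i-d_i$ has norm at most $\eta\|v_i\|$, and its variance is at most $\omega\sq{v_i}$. Using $\beta\leq1$, convexity of the square, and $\eta^2+p\omega\leq1$,
\begin{equation}
\E\sq{e_i^+}\leq\big((1-p)\|e_i\|+p\eta\|v_i\|\big)^2+p^2\omega\sq{v_i}\leq(1-p)\sq{e_i}+p\sq{v_i}.\label{eqe}
\end{equation}
Let $m_i\eqdef\E e_i^+-e_i$. Since $0\leq1-\beta(1-p)\leq\frac{5p}{4}$,
\[
\sq{m_i}\leq p^2\big(\tfrac54\|e_i\|+\eta\|v_i\|\big)^2\leq p^2\big(\tfrac{25}{8}\sq{e_i}+2\eta^2\sq{v_i}\big).
\]
Define
\[
\hat u_i\eqdef\nabla f_i(w)-h_i^++e_i^+=\big(u_i-\lambda\tilde d_i+m_i\big)+\big(e_i^+-\E e_i^+\big).
\]
The second term is centered. It is independent of the first one, because $d_i$ and $\tilde d_i$ are drawn in different rounds. Also, $(\E\sq{u_i-\lambda\tilde d_i})^{1/2}\leq\sqrt{1-\alpha}\,\|u_i\|\leq(1-\frac\alpha2)\|u_i\|$. Thus,
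\begin{align*}
\E\sq{\hat u_i}&\leq\big((1-\tfrac\alpha2)\|u_i\|+\|m_i\|\big)^2+p^2\omega\sq{v_i}\\
&\leq(1-\tfrac\alpha2)\sq{u_i}+\tfrac2\alpha\sq{m_i}+p^2\omega\sq{v_i}\\
&\leq(1-6p)\sq{u_i}+\tfrac{25p}{48}\sq{e_i}+\tfrac p3\sq{v_i},
\end{align*}
where the last line uses $\alpha=12p$ and $4\eta^2+\alpha\omega\leq4$.

Let $a_i\eqdef\nabla f_i(w)-\nabla f_i(y)$ and $a_i'\eqdef\nabla f_i(x)-\nabla f_i(y)$. Independently of the compressors, $u_i^+=\hat u_i+a_i'-a_i$ with probability $p$, and $u_i^+=\hat u_i$ otherwise. With $1+p\leq\frac{13}{12}$, this gives
\begin{align*}
\E\sq{u_i^+}&\leq(1+p)\E\sq{\hat u_i}+2p\sq{a_i'-a_i}\\
&\leq(1-5p)\sq{u_i}+\tfrac{3p}{4}\sq{e_i}+\tfrac{3p}{8}\sq{v_i}+4p\big(\sq{a_i}+\sq{a_i'}\big).
\end{align*}
We add \eqref{eqe}, and then $p\sq{v_i}$ on both sides. Since $v_i=u_i-a_i$, we have $\frac{19p}{8}\sq{v_i}\leq\frac{19p}{4}(\sq{u_i}+\sq{a_i})$, so that
\[
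\E\big[\sq{u_i^+}+\sq{e_i^+}\big]+p\sq{v_i}\leq(1-\tfrac p4)\big(\sq{u_i}+\sq{e_i}\big)+9p\big(\sq{a_i}+\sq{a_i'}\big).
\]
As $f_i$ is convex and $L_i$-smooth, $\sq{a_i}\leq2L_i\big(f_i(w)-f_i(y)-\langle\nabla f_i(y),w-y\rangle\big)$ \citep[Theorem 2.1.5]{nes04}, and likewise for $a_i'$ with $x$ in place of $w$. We divide by $36nL_i$, sum over $i$, and use $\theta\leq\frac p4$:
\begin{equation}
\tfrac1{36}\E H^+\leq\tfrac{1-\theta}{36}H-\tfrac{p}{36}V+\tfrac p2\big(D(w)+D(x)\big).\label{eqC}
\end{equation}
The sum of \eqref{eqA}, \eqref{eqB} and \eqref{eqC} is \eqref{eqone}.
\end{proof}

\section{Proof of Theorem~\ref{theo1}}

Here $\beta_t=1-\theta\geq1-\frac p4$, so Proposition~\ref{prop3} applies. Let $A\eqdef\frac{3\LL\theta^2}{2(1-\theta)}$. Since $\LL\theta^2\leq\frac\mu7$ and $\theta\leq\frac1{48}$, we have $A\leq\frac\mu4$.

The set $\X$ is closed and convex. Let $x^\star$ minimize $Q^t$ over $\X$, and let $w^\star$ be the projection of $w^t$ onto $\X$. Then $(1-\theta)x^\star+\theta w^\star\in\X$. By the update of $z^t$, \eqref{eqs}, convexity of the squared norm, and \eqref{eqqg},
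\[
\min_{\X}Q^{t+1}\leq(1-\theta)\hat Q^t(x^\star)+2\theta\sq{w^t-w^\star}\leq(1-\theta)\hat Q^t(x^\star)+\frac{4\theta}{\mu}F(w^t).
\]
Hence, $\Psi^{t+1}\leq P^{t+1}+\frac32\LL\theta^2\hat Q^t(x^\star)+\theta F(w^t)$, and \eqref{eqone} yields
\[
\E_t\Psi^{t+1}\leq(1-\theta)P^t+(1-\theta)AQ^t(x^\star)=(1-\theta)\Psi^t.
\]
By induction, $\E\Psi^t\leq(1-\theta)^t\Psi^0$. By \eqref{eqqg} again, $A\min_{\X}Q^0=2A\operatorname{dist}(x^0,\X)^2\leq F(x^0)$, which gives the bound on $\Psi^0$. Finally, for $p=\frac{1}{12\tau}$, \eqref{eqLL} shows that $1/\theta\leq48\tau+\sqrt{7\LL/\mu}=\mathcal{O}(K)$, and every iteration takes two rounds.\qed

\section{Proof of Theorem~\ref{theo2}}

We use the quadratic chain of \citet{nes04}, with its odd and even terms given to different workers, as in \citet{arj15}. Sect.~\ref{secunb} rederives in our model the bounds known for unbiased compressors \citep{he23a}, using the idea of \citet{hua22} that random erasures delay progress along the chain. The new construction is in Sect.~\ref{secbias}.

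Let $m\eqdef2T$ and let $b_1,\ldots,b_m$ be orthonormal vectors. We write $x_k\eqdef\langle x,b_k\rangle$ for $k\geq1$, and we use the conventions $x_0\eqdef1$ and $b_0\eqdef0$. In all instances,
\begin{equation}
f(x)=\frac\mu2\sq{x}+\frac{\mu M}{2}\sum_{k=1}^m(x_k-x_{k-1})^2+\psi(x),\label{eqchain}
\end{equation}
where $M>0$ does not depend on $T$, and $\psi$ is a nonnegative quadratic form in the component of $x$ orthogonal to the $b_k$.

\begin{proposition}\label{prop4}
The minimizer of \eqref{eqchain} satisfies $\|x^\star\|\geq e^{-1/\sqrt M}$. If $J\in\{0,\ldots,T\}$ and $x_k=0$ for every $k>J$, then $F(x)\geq\frac\mu4\sq{x^\star}e^{-2J/\sqrt M}$.
\end{proposition}
\begin{proof}
The minimizer lies in the span of the $b_k$. The optimality conditions are $x_k=M(x_{k+1}-2x_k+x_{k-1})$ for $1\leq k\leq m$, with $x_{m+1}\eqdef x_m$. Let $\phi>0$ solve $2(\cosh\phi-1)=1/M$, so that $\phi\leq1/\sqrt M$. Then
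\[
x_k^\star=\frac{\cosh\big((m+\frac12-k)\phi\big)}{\cosh\big((m+\frac12)\phi\big)},\qquad\text{and}\qquad e^{-\phi}x^\star_{k-1}\leq x_k^\star\leq x_{k-1}^\star\quad(1\leq k\leq m).
\]
The case $k=1$ gives the first claim. By strong convexity, and since $m-J\geq m/2$,
\[
F(x)\geq\frac\mu2\sum_{k=J+1}^m(x_k^\star)^2\geq\frac\mu2e^{-2J\phi}\sum_{k=1}^{m-J}(x_k^\star)^2\geq\frac\mu4e^{-2J\phi}\sq{x^\star}.\qedhere
\]
\end{proof}

We call an instance \emph{$K'$-hard} if $\E F(\hat x)\geq\frac\mu4\sq{x^\star}e^{-T/K'}$ for every linear-span algorithm. We will use that $\kappa-1\geq\kappa/2$.

\subsection{Unbiased compressors}\label{secunb}

Let $d=m$ and $1\leq n'\leq n/2$. We give to $n'$ workers the function
\[
f_i(x)=\frac\mu2\sq{x}+\frac{L-\mu}{4}\sum_{k\text{ odd}}(x_k-x_{k-1})^2,
\]
to $n'$ other workers the same function with $k$ even, and to the remaining ones $\frac\mu2\sq{x}$. The vectors $b_k-b_{k-1}$ of a given parity are orthogonal, with squared norm at most $2$, so every $f_i$ is $L$-smooth and $\mu$-strongly convex. Also, \eqref{eqchain} holds with $M=\frac{(\kappa-1)n'}{2n}\geq\frac{\kappa n'}{4n}$.

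Let $J^t$ be the smallest $J$ such that $S^t\subset\operatorname{span}(b_1,\ldots,b_J)$. This span is mapped into itself by $\nabla f_i$, unless worker $i$ holds the term $k=J+1$, in which case $\operatorname{span}(b_1,\ldots,b_{J+1})$ is. The compressors below return multiples of their inputs. So, $J^t$ increases by at most $1$ per round, and only if a holder of the next term sends a nonzero message.

First, take $n'=\lfloor n/2\rfloor\geq n/4$ and no compression. Then $J^T\leq T$ and $M\geq\kappa/16$, so the instance is $\frac{\sqrt\kappa}{8}$-hard.

Second, take $n'=1$. Independently for all $i$ and $t$, let $\C_i^t(v)=(1+\omega)v$ with probability $\frac{1}{1+\omega}$, and $0$ otherwise. This compressor is in $\mathbb{C}(0,\omega)\subset\mathbb{C}(\eta,\omega)$. Every term has one holder, so $J^t$ increases with conditional probability at most $\frac1{1+\omega}$, and $\E J^T\leq\frac{T}{1+\omega}$. By Proposition~\ref{prop4} and Jensen's inequality, the instance is $\frac{1+\omega}{4}\sqrt{\kappa/n}$-hard. If $\omega>0$, it is also $\omega$-hard, because $J^T=0$ with probability at least $(\frac{\omega}{1+\omega})^T\geq e^{-T/\omega}$.

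\subsection{Biased compressors}\label{secbias}

Let $\eta>0$. The idea is that a worker only sees the next direction $b_k$ mixed with a larger decoy direction, and the decoys cancel in the average. The bias of the compressor suffices to delete $b_k$ from such a mixture. The worker can subtract the decoy only after it has been transmitted accurately, which takes of the order of $\tau$ rounds. Every decoy is shared by two workers only, so a large $n$ does not help.\medskip

\noindent\emph{Functions.} Let $n'\eqdef\lfloor n/4\rfloor\geq n/8$. We form $2n'$ disjoint pairs of workers, and call $n'$ of them odd and the others even. We complete the $b_k$ into an orthonormal basis of $\mathbb{R}^d$ with vectors $a_{j,k}$, for every pair $j$ and $1\leq k\leq m$, and $\xi_{i,t}$, for $1\leq i\leq n$ and $1\leq t\leq T$. The two workers of pair $j$ hold
\[
f_i(x)=\frac\mu2\sq{x}+\frac{L-\mu}{4}\sum_{k}\Big(\frac\eta4(x_k-x_{k-1})\pm\langle a_{j,k},x\rangle\Big)^2,
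\]
one with each sign, where the sum is over the $k$ with the parity of the pair. Unpaired workers hold $\frac\mu2\sq{x}$. The vectors $\frac\eta4(b_k-b_{k-1})\pm a_{j,k}$ of a worker are orthogonal, with squared norm at most $2$, so every $f_i$ is $L$-smooth and $\mu$-strongly convex. The cross terms cancel within every pair. Hence, \eqref{eqchain} holds with
\begin{equation}
M=(\kappa-1)\frac{n'}{n}\frac{\eta^2}{16}\geq\frac{\kappa\eta^2}{256}.\label{eqM}
\end{equation}

\noindent\emph{Compressors.} Set
\[
\rho\eqdef1-\eta^2,\qquad\sigma\eqdef\max\big(\omega,\tfrac12\eta^2\rho\big)^{1/2},\qquad N\eqdef\frac{\sigma^2}{\rho^2},\qquad B\eqdef\Big\lfloor\frac{3N}{8}\Big\rfloor+1.
\]
Phase $k\geq1$ consists of the rounds $t\leq T$ with $(k-1)B<t\leq kB$. For $t$ in phase $k$, let
\begin{equation}
\C_i^t(v)\eqdef\begin{cases}\rho(v-v_kb_k)+\varepsilon_{i,t}\,\sigma\|v\|\,\xi_{i,t}&\text{if }|v_k|\leq\frac\eta2\|v\|\text{ and }\langle v,\xi_{i,t}\rangle=0,\\v&\text{otherwise.}\end{cases}\label{eqcomp}
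\end{equation}
If $\omega\geq\frac12\eta^2\rho$, the $\varepsilon_{i,t}$ are independent uniform signs; otherwise, they are all equal to $1$. In the first case of \eqref{eqcomp}, since $1-\eta^4\leq2\rho$,
\[
\sq{\rho(v-v_kb_k)-v}=\eta^4\sq{v}+(1-\eta^4)v_k^2\leq\big(\eta^2-\tfrac12\eta^2\rho\big)\sq{v}.
\]
With random signs, this is the squared bias, and the variance is $\omega\sq{v}$. With constant signs, the variance is zero, and the orthogonal term along $\xi_{i,t}$ adds $\frac12\eta^2\rho\sq{v}$ to the squared bias. So, the $\C_i^t$ are in $\mathbb{C}(\eta,\omega)$, and they are mutually independent.

We have $\frac1{1-\eta}\leq\frac2\rho=2+\frac{2\eta^2}{\rho}\leq2+4N$ and $\frac{\omega}{(1-\eta)^2}\leq\frac{4\omega}{\rho^2}\leq4N$. Therefore, by \eqref{eqtau},
\begin{equation}
\tau\leq2+4N\leq2+\tfrac{32}{3}B\leq13B.\label{eqphase}
\end{equation}

\noindent\emph{Progress in one phase.} Let $E_k$ be the span of the $b_l$ and $a_{j,l}$ with $l\leq k$ and of the $\xi_{i,t}$ with $t\leq kB$; thus, $E_0=\{0\}$. Consider phase $k$ and suppose that $S^{(k-1)B}\subset E_{k-1}$. We call a worker \emph{active} if it holds a term of index $k$. We set $a^{(i)}\eqdef a_{j,k}$ if worker $i$ is active and in pair $j$, and $a^{(i)}\eqdef0$ if it is not active.

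We claim that, for every realization, there are scalars $c_{i,t}$ with $c_{i,t}^2\leq4/N$ such that, for $(k-1)B\leq t\leq\min(kB,T)$,
\begin{equation}
S^t\subset W^t\eqdef E_{k-1}+\operatorname{span}\big\{\xi_{i,t'}+c_{i,t'}a^{(i)}\ :\ 1\leq i\leq n,\ (k-1)B<t'\leq t\big\}.\label{eqW}
\end{equation}
This holds for $t=(k-1)B$. Let $t$ be in phase $k$, assume \eqref{eqW} for $t-1$, and write $W\eqdef W^{t-1}$. This subspace contains $E_{k-1}$. It is orthogonal to the $b_l$ with $l\geq k$, to the $a_{j,l}$ with $l>k$, and to the vectors $\xi_{i,t}$ of the current round.

The terms of index $l<k$ have their gradients in $E_{k-1}$, and those of index $l>k$ have zero gradient on $W$. So, $V_i(W)=W$ if worker $i$ is not active. An active worker holds no term of index $k+1$, and its terms of index $l\geq k+2$ have zero gradient on $W+\mathbb{R}(\frac\eta4b_k\pm a^{(i)})$. This subspace contains the gradients of its other terms, so it is mapped into itself by $\nabla f_i$. In both cases, the vector chosen by worker $i$ in round $t$ has the form
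\[
v=v'+\zeta\big(\tfrac\eta4b_k\pm a^{(i)}\big),\qquad v'\in W,\quad\zeta\in\mathbb{R},
\]
with $\zeta=0$ if the worker is not active. For an active worker in pair $j$, let
\[
u\eqdef a_{j,k}-\sum_{i'\in j}\ \sum_{(k-1)B<t'<t}c_{i',t'}\,\xi_{i',t'}.
\]
This vector is orthogonal to $b_k$, to $E_{k-1}$, and to every other generator of $W$. Moreover, $\sq{u}\leq1+2(B-1)\frac4N\leq4$. Hence, $|\zeta|=|\langle v,u\rangle|\leq2\|v\|$.

For every worker, we thus have $|v_k|=\frac\eta4|\zeta|\leq\frac\eta2\|v\|$ and $\langle v,\xi_{i,t}\rangle=0$. So, the first case of \eqref{eqcomp} applies, and the message is
\[
\rho v'\pm\rho\zeta a^{(i)}+\varepsilon_{i,t}\,\sigma\|v\|\,\xi_{i,t}.
\]
We set $c_{i,t}\eqdef\pm\rho\zeta/(\varepsilon_{i,t}\sigma\|v\|)$, or $c_{i,t}\eqdef0$ if $v=0$. Then $c_{i,t}^2\leq4/N$ and the message is in $W^t$. This proves \eqref{eqW}.

At the end of a complete phase, $S^{kB}\subset W^{kB}\subset E_k$, so the claim holds in every phase by induction. Round $T$ is in phase $k=\lceil T/B\rceil$, so $\hat x_l=0$ for every $l>J\eqdef k-1$. By \eqref{eqphase}, $J\leq T/B\leq13T/\tau$. By Proposition~\ref{prop4} and \eqref{eqM}, the instance is $\frac{\eta\tau\sqrt\kappa}{416}$-hard.

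\subsection{Combining the instances}

One of the instances above is $K'$-hard, with
\[
K'\eqdef\max\Big(\omega,\ \frac{\sqrt\kappa}{8},\ \frac{1+\omega}{4}\sqrt{\frac\kappa n},\ \frac{\eta\tau\sqrt\kappa}{416}\Big),
\]
and which one does not depend on $T$. By \eqref{eqtau}, $(1-\eta)^2\tau\leq1+\omega$, so that $\tau\leq1+\omega+2\eta\tau$. Using $n\geq4$ and $\kappa\geq1$,
\begin{align*}
K^\star&\leq(1+\omega+2\eta\tau)\Big(1+\sqrt{\frac\kappa n}\Big)+\sqrt\kappa+\eta\tau\sqrt\kappa\\
&\leq\omega+2\sqrt\kappa+(1+\omega)\sqrt{\frac\kappa n}+4\eta\tau\sqrt\kappa\ \leq\ (1+16+4+1664)K'\ \leq\ 1700K'.
\end{align*}
This proves the lower bound. In every instance, $f_i\geq0$ and $f_i(0)\leq L/4$, so that $F(0)\leq L$ and $\sq{\nabla f_i(0)}\leq2Lf_i(0)\leq L^2$. The bound on $\|x^\star\|$ is in Proposition~\ref{prop4}.\qed

\section{Proof of Theorem~\ref{theo3}}

We have $\theta_t\leq\frac{2}{t_0}=\frac p4$ and $\beta_t=\frac{\theta_{t+1}}{\theta_t}=1-\frac{1}{t+t_0+2}\in[1-\frac p4,1]$, so Proposition~\ref{prop3} applies. Since $q=0$, $\hat Q^t=Q^{t+1}$. We multiply \eqref{eqone} by $4/\theta_t^2=(t+t_0+1)^2$ and use $(1-\theta_t)(t+t_0+1)^2=(t+t_0)^2-1$. This gives
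\[
\E_t\big[(t+1+t_0)^2P^{t+1}+6\LL Q^{t+1}(x^\star)\big]\leq(t+t_0)^2P^t+6\LL Q^t(x^\star).
\]
By induction, $(t+t_0)^2\,\E P^t\leq t_0^2P^0+12\LL\sq{x^0-x^\star}$. We conclude with $F(x^t)\leq P^t$ and $P^0=2F(x^0)+H^0/36$.\qed

\end{document}
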